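# How Far Should Leading Cruise Control Look Behind? Sharp Limits for Long Linearized Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Leading Cruise Control (LCC), a connected and autonomous vehicle (CAV) uses data from the human drivers behind it. We determine how much any causal controller can gain from the nearest $r$ of $n$ followers as $n\to\infty$. The model is linearized, with identical drivers, independent white acceleration noise and a quadratic cost. For string unstable drivers, the largest possible cost reduction tends to the fraction $1-\|T\|_\infty^{-2r}$, where $T$ is the transfer function of one driver. At the string stability boundary, the best saving is a fraction of order $n^{-3/4}$, spread over order $n^{1/4}$ followers. For strictly string stable drivers, the best saving tends to a constant, which we compute explicitly. One part of it decays geometrically with distance. The other comes from followers at distance of order $\sqrt n$ and is lost by every controller of bounded range. The lost share tends to $54.2\%$ as the drivers approach the stability boundary, and to $100\%$ as control becomes expensive.

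## I. Introduction

A single automated vehicle can damp the waves that form in human-driven traffic [2]. Vehicle-to-vehicle communication widens its options. Connected Cruise Control responds to several vehicles ahead [3]. Leading Cruise Control, introduced by Wang, Zheng, Chen, Xu and Li [1], also responds to the human-driven vehicles (HDVs) behind. Those authors proved that the followers are generically controllable. Their simulations show that a CAV listening to two of ten followers reduces a perturbation that starts behind it.

### A. The Look-Behind Range

Section III-B of [1] raises the question of how many followers an LCC design should include. It recommends a moderate number, because the numerically computed control energy grows quickly with the system size. That energy measures the difficulty of reaching arbitrary states. It does not show what one more follower's data is worth, or how much better than a given LCC law the best controller could be.

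Related studies compare particular designs. Optimal $\mathcal H_2$ controllers for mixed traffic on a ring are computed in [4], and controllers with limited communication in [5]. Speed feedback from vehicles behind is analyzed in [6], and topologies that look ahead or behind are compared in [7]. Limits on disturbance propagation in automated strings [8], [9] and bounds on the penetration rate [10] do not quantify the value of a follower's data.

General theory suggests that this value should decay exponentially with distance [11], [12]. Those results rely on spatial invariance or on stabilizability that is uniform in the network size, and uniformity is known to be delicate for platoons [13]. We show that the exponential picture fails for LCC, even with strictly string stable drivers.

### B. Contributions

We use the car-following LCC model of [1] with the noise and quadratic cost customary in $\mathcal H_2$ design. The optimization is over all causal controllers, including nonlinear ones. To our knowledge, the following limits are new.

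- For strictly string stable drivers, we find the best saving for every range $r$, up to an error that vanishes uniformly as $n\to\infty$. It is the sum of a geometric near layer and a far layer of $\sqrt n$ followers, both with explicit totals (Theorem 1). A third-order filter collects the near layer. No linear time-invariant controller chosen independently of $n$ does better asymptotically (Corollary 1).
- We solve the same problem in a window around the string stability boundary (Theorem 2) and for string unstable drivers (Theorem 3).
- To collect nearly all of the achievable saving, the CAV therefore needs a range of order $\sqrt n$, $n^{1/4}$ or $1$ in these three cases (Corollary 2). Better drivers offer a smaller saving, and the CAV must look farther to obtain it.

Section II formulates the problem. Section III treats strictly string stable drivers, and Section IV the other two cases. Section V gives numerical examples and Section VI concludes. The Appendix extends Theorem 3 and the far layer to drivers with a reaction time.

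## II. Theoretical Modeling Framework

### A. Linearized Dynamics and Performance Index

Vehicle $0$ is the CAV and vehicles $1,\dots,n$ are HDVs. The head vehicle moves at constant speed. Let $y_i$ be the position error of vehicle $i$, with $y_{-1}=0$. The spacing and velocity errors are $\tilde s_i=y_{i-1}-y_i$ and $\tilde v_i=\dot y_i$. Starting from equilibrium,

$$\ddot y_0=u,\qquad \ddot y_i=\alpha_1\tilde s_i-\alpha_2\tilde v_i+\alpha_3\tilde v_{i-1}+\dot W_i,\quad 1\le i\le n. \tag{1}$$

Here $\alpha_1>0$ and $\alpha_2>\alpha_3>0$, as in [1], and the $W_i$ are independent standard Brownian motions. For weights $q_s>0$ and $q_v\ge0$, the cost is

$$J=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(u^2+\sum_{i=0}^n(q_s\tilde s_i^2+q_v\tilde v_i^2)\Big)dt'. \tag{2}$$

**Definition 1 (Range and saving).** A controller has *range* $r$ if $u$ is progressively measurable with respect to $W_1,\dots,W_r$ and $\mathbb E\int_0^tu^2<\infty$ for all $t$. Let $J_n(r)$ be the infimum of (2) over these controllers. The *saving* is $B_n(r)=J_n(0)-J_n(r)$.

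The trajectories of vehicles $0,\dots,r$ determine $W_1,\dots,W_r$ through (1), and they are unaffected by the other noises. Definition 1 therefore describes causal feedback from the nearest $r$ followers.

Write $\varphi=\alpha_3s+\alpha_1$, $\gamma=s^2+\alpha_2s+\alpha_1$, $T=\varphi/\gamma$ and $f^*(s)=f(-s)$. Set

$$h=\frac{\alpha_2-\alpha_3}{\alpha_1},\qquad \Delta=\alpha_2^2-\alpha_3^2-2\alpha_1,\qquad q=q_sh^2+q_v.$$

Direct calculation gives

$$1-T=\frac{s(s+\alpha_1h)}{\gamma},\qquad R:=TT^*=1-\frac{s^2(s^2-\Delta)}{\gamma\gamma^*}. \tag{3}$$

In particular, $T'(0)=-h$ and $R(j\omega)=|T(j\omega)|^2$. We call the drivers *strictly string stable* if $\Delta>0$, *marginal* if $\Delta=0$, and *string unstable* if $\Delta<0$. Only in the last case is $\|T\|_\infty>1$.

### B. The Value of One Follower

Let $\|f\|^2=\frac1{2\pi}\int|f(j\omega)|^2d\omega$, and let $H^2$ be the Hardy space of the right half-plane. The projection $\mathsf P$ onto its orthogonal complement keeps the negative-time part of a signal.

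The *spectral factor* of an even weight $\phi$ is the outer function $M$ with $|M(j\omega)|^2=\phi(\omega)$ and $M(1)>0$. In the right half-plane, $\log|M|^2$ is the Poisson integral of $\log\phi$ [14, Ch. II].

Define $Q=q_s(\alpha_1^2h^2-s^2)+q_v\varphi\varphi^*$, so that $Q(0)=\alpha_1^2q$, and put

$$\Psi_N=-\frac{s^2Q}{\gamma\gamma^*}\sum_{i=0}^{N-1}R^i=\frac{Q\,(1-R^N)}{\Delta-s^2},\qquad \Phi_n=s^4-q_vs^2+q_s+\Psi_n, \tag{4}$$

$$\ell_k=\frac{T^{k-1}}{\gamma^*}\Big(q_s(T-1)+(\Psi_{n-k}-q_vs^2)T\Big),\qquad D_N=\frac1{2\pi}\int\frac{q_s+q_v\omega^2+\Psi_N}{|\gamma|^2}\,d\omega. \tag{5}$$

Let $M_n$ be the spectral factor of $\Phi_n$. Since $\Phi_n\ge q_s$ on the imaginary axis, $|M_n|\ge\sqrt{q_s}$ in the right half-plane.

The first lemma applies the classical Wiener–Hopf method [15] to each noise source.

**Lemma 1 (Decomposition).** We have

$$J_n(0)=\sum_{N=0}^{n-1}D_N,\qquad B_n(r)=\sum_{k=1}^rg_{k,n},\qquad g_{k,n}=\|\mathsf P(\ell_k/M_n)\|^2. \tag{6}$$

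*Proof.* First replace the noise by a unit impulse on vehicle $k$, and consider the total cost over $[0,\infty)$. Let $Y$ be the Laplace transform of $y_0$. The cost is finite exactly when $Y$ belongs to the space $\mathcal Y$ of transforms of real signals with $(1+s)^2Y\in H^2$.

Vehicle $i$ has position transform $T^iY+\mathbf 1_{i\ge k}T^{i-k}/\gamma$. By (3), $N$ unperturbed drivers behind a vehicle with position transform $X$ cost $\frac1{2\pi}\int\Psi_N|X|^2$. Vehicle $k$ contributes the integrand

$$q_s|(1-T)T^{k-1}Y-1/\gamma|^2+q_v\omega^2|T^kY+1/\gamma|^2.$$

Expanding the squares gives the total cost

$$C_k(Y)=D_{n-k}+\frac1\pi\int\ell_kY\,d\omega+\|M_nY\|^2. \tag{7}$$

For fixed $n$ we have $\Phi_n\asymp(1+\omega^2)^2$, so $M_nY$ ranges over all transforms of real signals in $H^2$. Completing the square gives $\min C_k=D_{n-k}-g_{k,n}$.

For $Y_1,\dots,Y_n\in\mathcal Y$, the linear controller

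$$u=\sum_ks^2Y_k(s)\,\dot W_k \tag{8}$$

has cost $\sum_kC_k(Y_k)$. Taking the minimizers for $k\le r$ and zero for $k>r$ attains the value in (6).

Conversely, take any controller of range $r$, and project all variables onto the closed linear span of the Brownian increments. This preserves the linear dynamics and does not increase second moments. The projected input has the form $\sum_{k\le r}\int_0^tu_k(t,t')\,dW_k(t')$.

By the Itô isometry, its cost on $[0,t]$ is a sum over $k$ of integrals over $t'\in[0,t]$. Each integrand is the cost of the impulse problem on a horizon $t-t'$, with zero input if $k>r$.

For $k\le r$, the least finite-horizon cost increases to $\min C_k$. Indeed, near-minimizing inputs are bounded in $L^2$, and a weak limit has total cost at most the limiting value. For $k>r$, the finite-horizon cost increases to $D_{n-k}$. Dividing by $t$ proves the matching lower bound. ∎

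**Remark 1.** Suppose HDVs with independent noises are added ahead of the CAV and are observed for every $r$. The same decomposition then gains terms that do not depend on $r$. Hence $B_n(r)$ is also the saving over the best controller that only looks ahead.

## III. Strictly String Stable Drivers

### A. Scaling Estimates

We prepare two regimes together. Each has a time scale $\nu$ with $\nu^d\asymp n$.

- **Case S:** the parameters are fixed, $\Delta>0$, $\nu=\sqrt{n\Delta}/\alpha_1$ and $d=2$.
- **Case C:** $\nu=(n/\alpha_1^2)^{1/4}$ and $d=4$. The parameters may depend on $n$. They converge to limits with $\alpha_1>0$ and $\alpha_2>\alpha_3>0$, and $\Delta\nu^2\to\delta\in\mathbb R$.

Case C includes fixed marginal drivers. Below, $c$ and $C$ are positive constants independent of $n$, $k$ and $r$, and $n$ is large. For $\mu\in L^2(0,\infty)$, write

$$F_\mu(x)=\int_0^\infty\min(t,x)\,\mu(t)^2\,dt.$$

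**Lemma 2 (Limit tools).**

1) If $f$ is analytic and $O(1/(1+|s|))$ on $0\le\operatorname{Re}s\le x$, then
$$\|\mathsf P(f/M_n)\|^2\le\frac1{2\pi}\int|(f/M_n)(x+j\omega)|^2d\omega.$$

2) If even weights satisfy $\phi_n\to\phi$ almost everywhere and $|\log\phi_n(\xi)|\le C(1+|\log|\xi||)$, then their spectral factors converge in measure on bounded intervals.

3) Suppose $0\le z_{k,n}\le Ce^{-ck/\nu}$, and $z_{k,n}\to\int_x^\infty\mu^2$ whenever $kh/\nu\to x>0$. Then $F_\mu(\infty)<\infty$ and, uniformly in $0\le r\le n$,
$$\frac h\nu\sum_{k\le r}z_{k,n}=F_\mu(rh/\nu)+o(1).$$

*Proof.* 1) Let $\psi(t)$ be the inverse transform of $f/M_n$ on the imaginary axis. By Cauchy's theorem, the inverse transform on the shifted line is $e^{-xt}\psi(t)$. Now use Parseval's identity and $e^{-xt}\ge1$ for $t<0$.

2) Dominated convergence gives $\log\phi_n\to\log\phi$ in $L^2(d\xi/(1+\xi^2))$. Map the half-plane to the disc, sending $1$ to $0$. Harmonic conjugation is bounded on $L^2$ of the circle, so the phases converge as well.

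3) The step functions $x\mapsto z_{\lceil x\nu/h\rceil,n}$, extended by zero, converge in $L^1(0,\infty)$ by dominated convergence. Their limit has primitive $F_\mu$. ∎

**Lemma 3 (Bounds in a strip).** In Cases S and C,

$$\begin{aligned}|T(s)|&\le e^{-c/\nu}&&\text{if }\operatorname{Re}s=1/\nu,\\ |R(s)|&\le e^{C/n-c\min(|s|^d,1)}&&\text{if }0\le\operatorname{Re}s\le1/\nu.\end{aligned}$$

*Proof.* Write $s=x+j\omega$ and fix a small $\omega_0>0$. For $|\omega|\ge\omega_0$, (3) gives $|T(j\omega)|\le1-c$. Since $T$ is uniformly Lipschitz near the axis, both claims follow there.

Let $|\omega|\le\omega_0$. By (3), $\log|T(j\omega)|\le C\max(-\Delta,0)^2\le C/n$. Also $\operatorname{Re}(T'/T)\le-h/2$ near the origin. Integrating in $x$ proves the first claim.

For the second claim, (3) gives

$$\log R=\alpha_1^{-2}s^2(\Delta-s^2)\big(1+O(|s|^2)\big).$$

In Case S, use $\operatorname{Re}s^2=2x^2-|s|^2$. In Case C, use $\operatorname{Re}s^4=|s|^4-8x^2\omega^2$ and $|\Delta|\le C/\nu^2$ to obtain

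$$\log|R|\le-c|s|^4+C|s|^2/\nu^2\le-\tfrac c2|s|^4+C'/n.\qquad∎$$

### B. The Near and Far Layers

Let $\Delta>0$, and define

$$\kappa=\sqrt\Delta,\qquad\rho=T(\kappa),\qquad p=\frac{\alpha_1^2q}{\alpha_1^2q+q_s\Delta},\qquad K(s)=\frac{q_s(s+\alpha_1h)^2}{\gamma}+q_v\varphi.$$

Both $\rho$ and $p$ lie in $(0,1)$. Let $\chi$ be the monic Hurwitz cubic with

$$\chi\chi^*=(\Delta-s^2)(s^4-q_vs^2+q_s)+Q.$$

Let $G_{\rm s}$ be the spectral factor of $1-pe^{-\xi^2}$, and let $\mu_{\rm s}$ be the inverse Laplace transform of $1-G_{\rm s}$.

**Theorem 1.** In Case S, $J_n(0)\asymp n$ and, uniformly in $0\le r\le n$,

$$B_n(r)=B_{\rm near}\,(1-\rho^{2r})+B_{\rm far}\,\frac{F_{\mu_{\rm s}}(rh/\nu)}{F_{\mu_{\rm s}}(\infty)}+o(1), \tag{9}$$

where

$$B_{\rm near}=\frac{K(\kappa)^2}{2\kappa(1-\rho^2)\chi(\kappa)^2},\qquad B_{\rm far}=\frac{q}{2\pi h\Delta}\sum_{l=1}^\infty\frac{p^l}{(l+1)\sqrt l}. \tag{10}$$

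*Proof.* On the axis, $\Psi_N$ increases almost everywhere to the bounded function $Q/(\Delta+\omega^2)$. Hence $D_N$ has a finite positive limit, and $J_n(0)\asymp n$.

*Step 1: Splitting $\ell_k$.* Insert the second form of $\Psi_{n-k}$ into (5), and use the identities

$$\varphi\varphi^*-s^2(\Delta-s^2)=\gamma\gamma^*,\qquad s^3-\Delta s+(\alpha_1h-s)\varphi=(s+\alpha_1h)\gamma^*.$$

This gives $\ell_k=a_k-b_k$, where

$$a_k=\frac{T^{k-1}K}{\Delta-s^2},\qquad b_k=\frac{T^kQR^{n-k}}{\gamma^*(\Delta-s^2)}. \tag{11}$$

*Step 2: The near layer.* The factor $\gamma^*$ has cancelled from $a_k$. The only pole of $a_k/M_n$ in the right half-plane is therefore $\kappa$, and $\mathsf P$ extracts its principal part:

$$\|\mathsf P(a_k/M_n)\|^2=\frac{\rho^{2k-2}K(\kappa)^2}{8\kappa^3M_n(\kappa)^2}. \tag{12}$$

The weights $\Phi_n$ increase to $|\chi/(s+\kappa)|^2$. The Poisson formula gives $M_n(\kappa)\to\chi(\kappa)/(2\kappa)$. Thus the sum of (12) over $k\le r$ converges uniformly to the first term of (9).

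*Step 3: A bound for the far layer.* By Lemma 3, on $\operatorname{Re}s=1/\nu$,

$$|b_k|\le\frac{Ce^{-ck/\nu}e^{-c(n-k)\min(\omega^2,1)}}{1+\omega^2}.$$

Lemma 2(1) and $|M_n|\ge\sqrt{q_s}$ give

$$\|\mathsf P(b_k/M_n)\|^2\le Ce^{-ck/\nu}(n-k+1)^{-1/2}\le C'\nu^{-1}e^{-c'k/\nu}. \tag{13}$$

For $k>n/2$, the last inequality holds because the exponential absorbs a factor $\nu$. By (12), (13) and Cauchy–Schwarz, the cross terms between $a_k$ and $b_k$ contribute $O(\nu^{-1/2})$ to (6).

*Step 4: The spectral factor $G_{\rm s}$.* Let $f_l(t)=(4\pi l)^{-1/2}e^{-t^2/(4l)}$, which has Fourier transform $e^{-l\xi^2}$. Put

$$\psi=\sum_{l\ge1}\frac{p^l}lf_l,\qquad\Lambda(s)=\int_0^\infty\psi(t)e^{-st}dt.$$

On the axis, $2\operatorname{Re}\Lambda=-\log(1-pe^{-\xi^2})$. Hence $G_{\rm s}=e^{-\Lambda}$. Since $\Lambda$ is bounded and belongs to $H^2$, both $1-G_{\rm s}$ and $1/G_{\rm s}-1$ belong to $H^2$.

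The transforms of $t\psi(t)$ and $t\mu_{\rm s}(t)$ on $t>0$ are $-\Lambda'$ and $-\Lambda'G_{\rm s}$. Parseval's identity yields

$$F_{\mu_{\rm s}}(\infty)=\frac1{2\pi}\int(-\Lambda')\,G_{\rm s}(1-\overline{G_{\rm s}})\,d\xi=\frac1{2\pi}\int(-\Lambda')\big(G_{\rm s}-1+pe^{-\xi^2}\big)d\xi.$$

A product of two $H^2$ functions integrates to zero, so only the Gaussian term remains. Since $\int_0^\infty tf_lf_1\,dt=\sqrt l/(2\pi(l+1))$,

$$F_{\mu_{\rm s}}(\infty)=p\int_0^\infty t\psi f_1\,dt=\frac1{2\pi}\sum_{l\ge1}\frac{p^{l+1}}{(l+1)\sqrt l}. \tag{14}$$

*Step 5: The far limit.* Put $s=j\xi/\nu$ and let $kh/\nu\to x>0$. By (3), $T^k\to e^{-jx\xi}$, and both $R^n$ and $R^{n-k}$ tend to $e^{-\xi^2}$. Therefore

$$\Phi_n\to\frac{\alpha_1^2q}{p\Delta}(1-pe^{-\xi^2}),\qquad b_k\to\frac{\alpha_1q}{\Delta}e^{-\xi^2}e^{-jx\xi}.$$

We have $q_s\le\Phi_n\le C(1+\xi^4)$. Lemma 3 and $|T|\le1$ give $|b_k|\le C/(1+\xi^2)$. By Lemma 2(2) and dominated convergence,

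$$\frac{b_k}{M_n}\to\sqrt{\frac q{p\Delta}}\Big(\frac1{G_{\rm s}}-\overline{G_{\rm s}}\Big)e^{-jx\xi}\quad\text{in }L^2(d\xi).$$

The projection $\mathsf P$ annihilates $(1/G_{\rm s}-1)e^{-jx\xi}$. The remaining term $(1-\overline{G_{\rm s}})e^{-jx\xi}$ is the transform of $\mu_{\rm s}(x-t)$. Undoing the scaling gives

$$\nu\|\mathsf P(b_k/M_n)\|^2\to\frac q{p\Delta}\int_x^\infty\mu_{\rm s}^2\,dt. \tag{15}$$

By (13), (15) and Lemma 2(3), the far terms sum uniformly to $\frac q{p\Delta h}F_{\mu_{\rm s}}(rh/\nu)+o(1)$. Together with (14), this proves (9). ∎

The factorization in Step 4 is the Wiener–Hopf factorization of a Gaussian random walk [16, Ch. XVIII]. Identity (14) is an instance of Carleson's formula for the Dirichlet integral of an outer function [17].

**Remark 2.** By (4), the cost of a string is a weighted energy entering at its front minus the same energy leaving at its tail. The term $b_k$ measures the correlation, at the tail, between the wave sent by the CAV and the wave sent by follower $k$. These waves arrive about $kh$ seconds apart, but each has spread to a width of order $\sqrt n$.

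Equation (15) shows that $g_{k,n}$ is of order $1/k$ for suitable $n\asymp k^2$. Thus no bound $g_{k,n}\le Ce^{-ck}$ holds uniformly in $n$. The far layer disappears if one passes to an infinite platoon before summing over $k$.

### C. Controllers That Do Not Depend on the Platoon Size

Call a linear controller (8) *size-independent* if its sequence $Y_1,Y_2,\ldots\in\mathcal Y$ does not depend on $n$. Every stabilizing LCC law with fixed gains on finitely many followers is of this type.

**Corollary 1.** Let $\Delta>0$.

1) Controllers of range $o(\sqrt n)$, and size-independent linear controllers of any range, save at most $B_{\rm near}+o(1)$.

2) For fixed $r$, the asymptotically optimal saving $B_{\rm near}(1-\rho^{2r})$ is attained by
$$u=-\frac{K(\kappa)}{\chi(\kappa)}\,\frac{s^2}{\chi(s)}\sum_{k=1}^r\rho^{k-1}\dot W_k. \tag{16}$$

3) Let $\theta_*=B_{\rm near}/(B_{\rm near}+B_{\rm far})$. If $q_s$ and $q_v$ are both multiplied by $\varepsilon\to0$, then $\theta_*\to0$. If the weights are fixed and the drivers converge to marginal ones with $\alpha_1>0$ and $\alpha_2>\alpha_3>0$, then
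$$\theta_*\to\frac\pi{\pi+2\Theta}=0.4578\ldots,\qquad\Theta=\sum_{l\ge1}\frac1{(l+1)\sqrt l}=1.8600\ldots.$$

*Proof.* 1) The first assertion follows from (9). For the second, put $z_k=\|(1+s)^2Y_k\|$. Then $\|M_nY_k\|\asymp z_k$ uniformly in $n$. By (7), the saving on noise $k$ is at most $C\sqrt{g_{k,n}}\,z_k-cz_k^2$.

The sums $\sum_kg_{k,n}$ are bounded. If $\sum z_k^2=\infty$, Cauchy–Schwarz shows that the total saving tends to $-\infty$. Otherwise it is at most $B_n(r)+C(\sum_{k>r}z_k^2)^{1/2}$ for every fixed $r$. Let $n\to\infty$ and then $r\to\infty$.

2) For fixed $Y$ and $k$, dominated convergence and a residue at $\kappa$ give

$$C_k(Y)-D_{n-k}\to\frac{\rho^{k-1}K(\kappa)}\kappa Y(\kappa)+\Big\|\frac{\chi Y}{s+\kappa}\Big\|^2.$$

For $Y=-\rho^{k-1}K(\kappa)/(\chi(\kappa)\chi)$, this equals $-\rho^{2k-2}K(\kappa)^2/(2\kappa\chi(\kappa)^2)$. Sum over $k\le r$.

3) Scaling the weights leaves $p$ unchanged, so $B_{\rm far}$ is proportional to $\varepsilon$. Since $\chi(\kappa)\ge\kappa^3$, we have $B_{\rm near}=O(\varepsilon^2)$.

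As $\Delta\downarrow0$, we have $K(\kappa)\sim\alpha_1q$, $\chi(\kappa)^2\sim\alpha_1^2q$, $1-\rho^2\sim2h\kappa$ and $p\to1$. Hence $B_{\rm near}\sim q/(4h\Delta)$ and $B_{\rm far}\sim q\Theta/(2\pi h\Delta)$. ∎

In the last statement, the limit $n\to\infty$ is taken first. The next section treats drivers who approach the boundary as $n$ grows.

## IV. Marginal and String Unstable Drivers

### A. The Critical Window

For $\delta\in\mathbb R$, let $G_{\rm c}$ be the spectral factor of

$$\phi_\delta(\xi)=\frac{1-e^{-\xi^2(\xi^2+\delta)}}{\xi^2+\delta}.$$

Since $\phi_\delta\asymp\min(\xi^2,\xi^{-2})$, we have $G_{\rm c}\in H^2$. Let $\mu_{\rm c}$ be its inverse Laplace transform.

**Theorem 2.** In Case C, $J_n(0)\asymp n^{5/4}$ and $0<F_{\mu_{\rm c}}(\infty)<\infty$. Uniformly in $0\le r\le n$,

$$B_n(r)=\frac{q\sqrt n}{\alpha_1h}\Big(F_{\mu_{\rm c}}(rh/\nu)+o(1)\Big). \tag{17}$$

*Proof.* *Step 1: Bounds on the weights.* The first form of (4) and Lemma 3 give, for $N\le n$ and $0\le\operatorname{Re}s\le1/\nu$,

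$$|\Psi_N(s)|\le C\min(|s|^2,1)\min(n,1+|s|^{-4}). \tag{18}$$

On the axis, $R\ge\max\{0,1-C(\omega^4+1/n)\}$. For $|\omega|\le1$ and $n/2\le N\le n$, at least $c\min(n,\omega^{-4})$ terms of the sum in (4) are therefore at least $1/2$. Thus

$$\Psi_N(j\omega)\ge c\min(n\omega^2,\omega^{-2}). \tag{19}$$

Integration gives $D_N\le C\nu$ for $N\le n$, and $D_N\ge c\nu$ for $n/2\le N\le n$. Hence $J_n(0)\asymp n^{5/4}$.

*Step 2: Domination.* By (19) and $\Phi_n\ge q_s$, we have $\Phi_n\ge c\min(n\omega^2,\omega^{-2})$ on the whole axis. The Poisson formula then gives

$$|M_n(s)|\ge c\,\Big|\frac{\nu^2s}{(1+\nu s)^2}\Big|\qquad(\operatorname{Re}s>0).$$

On $\operatorname{Re}s=1/\nu$, the right side is at least $c/(4|s|)$. Combined with $|M_n|\ge\sqrt{q_s}$, this yields $|M_n|\ge c(1+|s|^{-1})$ on that line. There, (5), (18) and Lemma 3 also give

$$|\ell_k|\le Ce^{-ck/\nu}(|s|^{-1}+|s|^{-2}).$$

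Thus $|\ell_k/M_n|\le Ce^{-ck/\nu}/|s|$, and Lemma 2(1) implies

$$g_{k,n}\le C\nu e^{-ck/\nu}. \tag{20}$$

*Step 3: The limit.* Put $s=j\xi/\nu$ and let $kh/\nu\to x>0$. Both $R^n$ and $R^{n-k}$ tend to $e^{-\xi^2(\xi^2+\delta)}$. With $\alpha_1$ and $q$ denoting their limits, almost everywhere

$$\nu^{-2}\Phi_n\to\alpha_1^2q\,\phi_\delta,\qquad\nu^{-2}\ell_k\to\alpha_1q\,\phi_\delta\,e^{-jx\xi}.$$

The preceding bounds give $c\min(\xi^2,\xi^{-2})\le\nu^{-2}\Phi_n\le C(1+\xi^4)$, so Lemma 2(2) applies.

On the axis, $|T|^k\le C$ and $0\le\Psi_{n-k}\le\Psi_n\le\Phi_n$. Consequently, by (18),

$$|\ell_k/M_n|\le\frac C{1+|\omega|}+\frac{C\sqrt{\Psi_n}}{|\gamma|}\le C\nu\min(1,|\xi|^{-1}).$$

Dominated convergence gives $\nu^{-1}\ell_k/M_n\to\sqrt q\,\overline{G_{\rm c}}\,e^{-jx\xi}$ in $L^2(d\xi)$. Hence

$$g_{k,n}/\nu\to q\int_x^\infty\mu_{\rm c}^2\,dt.$$

Apply Lemma 2(3) with (20), and use $\nu^2=\sqrt n/\alpha_1$. Finally, $F_{\mu_{\rm c}}(\infty)>0$ because $G_{\rm c}\ne0$. ∎

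### B. String Unstable Drivers

**Theorem 3.** Let the parameters be fixed with $\Delta<0$. Uniformly in $0\le r\le n$,

$$\frac{B_n(r)}{J_n(0)}=1-\|T\|_\infty^{-2r}+o(1). \tag{21}$$

*Proof.* Write $D_N=D_0+\sum_{i<N}d_i$, where

$$d_i=\frac1{2\pi}\int\frac{\omega^2Q}{|\gamma|^4}R^i\,d\omega.$$

The set $\Omega$ on which $|T(j\omega)|$ is maximal is finite and symmetric, and it excludes $0$. As $i\to\infty$, the normalized integrands concentrate on $\Omega$. Therefore $d_{i+1}/d_i\to\|T\|_\infty^2>1$. Applying the Stolz–Cesàro theorem twice gives $J_{n+1}(0)/J_n(0)\to\|T\|_\infty^2$.

Fix $k$. Choose a real polynomial divided by a sufficiently high power of $1+s$ to obtain $Y\in\mathcal Y$ with $1+\gamma T^kY=0$ on $j\Omega$. For this $Y$, vehicles $0,\dots,k$ incur a cost independent of $n$. The remaining vehicles cost

$$\sum_{i<n-k}\frac1{2\pi}\int\frac{\omega^2Q}{|\gamma|^4}R^i\,|1+\gamma T^kY|^2d\omega.$$

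The last factor is bounded, continuous and zero on $\Omega$, so the $i$th term is $o(d_i)$. Hence $\min C_k=o(J_n(0))$.

By Lemma 1, $J_n(r)=J_{n-r}(0)+\sum_{k\le r}\min C_k$. This proves (21) for fixed $r$. Uniformity follows because $B_n(r)/J_n(0)$ is nondecreasing in $r$ and at most $1$, while its limit tends to $1$ as $r\to\infty$. ∎

### C. The Required Range

For $0<\theta<1$, let $r_n(\theta)$ be the least $r$ with $B_n(r)\ge\theta B_n(n)$.

**Corollary 2.** For fixed drivers and weights, as $n\to\infty$:

| Drivers | Best relative saving $B_n(n)/J_n(0)$ | Required range $r_n(\theta)$ |
|---|---|---|
| $\Delta>0$, $\theta<\theta_*$ | $\asymp n^{-1}$ | bounded |
| $\Delta>0$, $\theta>\theta_*$ | $\asymp n^{-1}$ | $\sim x_{\rm s}\sqrt{n\Delta}/(\alpha_1h)$ |
| $\Delta=0$ | $\asymp n^{-3/4}$ | $\sim x_{\rm c}\,n^{1/4}/(h\sqrt{\alpha_1})$ |
| $\Delta<0$ | $\to1$ | bounded |

Here $x_{\rm s},x_{\rm c}>0$ are the unique solutions of

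$$\frac{F_{\mu_{\rm s}}(x_{\rm s})}{F_{\mu_{\rm s}}(\infty)}=\frac{\theta-\theta_*}{1-\theta_*},\qquad\frac{F_{\mu_{\rm c}}(x_{\rm c})}{F_{\mu_{\rm c}}(\infty)}=\theta\quad(\text{with }\delta=0).$$

*Proof.* Each $F_\mu$ is continuous, concave and nondecreasing, with $F_\mu(0)=0$. It is therefore strictly increasing wherever it is below its supremum. The claims follow from (9), (17), (21) and the monotonicity of $B_n(r)$ in $r$. ∎

## V. Numerical Examples

The figures below evaluate the limiting formulas. They are not simulations of a finite platoon.

The drivers of [1] have $(\alpha_1,\alpha_2,\alpha_3)=(0.3\pi,1.5,0.9)$, so $\Delta\approx-0.445$. The peak formula of [10, Lemma 1] reads

$$\|T\|_\infty^{-2}=1-\frac{\omega_p^4}{\alpha_1^2},\qquad\omega_p^2=\frac{\alpha_1^2}{\alpha_3^2}\Big(\sqrt{1-\alpha_3^2\Delta/\alpha_1^2}-1\Big).$$

It gives $\|T\|_\infty^{-2}\approx0.9533$. In a long platoon, no controller using the nearest two followers can remove more than about $9.1\%$ of the cost. Removing $90\%$ requires 49 followers. These figures are independent of the weights. They concern noise in every driver, whereas the experiment in [1] perturbs only the first follower.

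For a strictly string stable example, take $(\alpha_1,\alpha_2,\alpha_3)=(0.6,1.5,0.9)$, $q_s=0.03$ and $q_v=0.15$. Then $h=1$, $\Delta=0.24$, $\rho\approx0.661$ and $p=0.9$. Formula (10) gives

$$B_{\rm near}\approx0.036,\qquad B_{\rm far}\approx0.119.$$

Two followers already supply $81\%$ of the near layer, so extending the range by a few more vehicles gains little. Yet the whole near layer is only $23\%$ of the achievable saving.

## VI. Conclusions

We have determined the asymptotic value of looking behind for every range in the linearized car-following LCC model with identical, independently perturbed drivers. For string unstable drivers, the peak gain of one driver fixes the value of a given range. For marginal and strictly string stable drivers, the relative saving vanishes, and collecting nearly all of it requires a range that grows with the platoon. In the strictly stable case, every bounded range misses an explicit positive share.

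These results are limits as $n\to\infty$, and we have not quantified their accuracy for short platoons. Heterogeneous or nonlinear drivers, acceleration limits, and the best placement of a few connected vehicles are not covered.

## Appendix: Drivers with a Reaction Time

Let the three state terms in each driver's acceleration in (1) be delayed by $\tau>0$, with zero initial history. Redefine

$$\varphi=(\alpha_3s+\alpha_1)e^{-s\tau},\qquad\gamma=s^2+(\alpha_2s+\alpha_1)e^{-s\tau},\qquad T=\varphi/\gamma.$$

Keep $h$, $\Delta$, $q$ and $p$ as before.

**Proposition 1.** Assume that $\gamma$ has no zero in the closed right half-plane.

1) If $\|T\|_\infty>1$, then (21) holds.

2) If $\Delta>0$ and $|T(j\omega)|<1$ for all $\omega\ne0$, then (9) holds with the same far term. The near term is replaced by $\sum_{k\le r}\hat g_k$, where the $\hat g_k$ are independent of $n$ and satisfy $0\le\hat g_k\le C\rho_0^{2k}$ for some $\rho_0<1$.

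*Proof.* Put $E=s+\alpha_1he^{-s\tau}$, $Q=q_sEE^*+q_v\varphi\varphi^*$ and

$$\Xi=\alpha_2^2-\alpha_3^2-s^2-2\alpha_1\cosh(s\tau)+2\alpha_2s\sinh(s\tau).$$

Then $1-T=sE/\gamma$ and $R=1+s^2\Xi/(\gamma\gamma^*)$. Thus (4) holds with $\Xi$ in place of $\Delta-s^2$. Lemma 1 and its proof are unchanged.

The proof of Theorem 3 also applies. The set $\Omega$ is still finite, because $|T(j\omega)|^2$ is real analytic, nonconstant and tends to zero. This proves 1).

For 2), $\Xi$ is positive on the axis. In any fixed vertical strip, $\gamma\sim s^2$ and $\Xi\sim-s^2$ at infinity. Hence $\gamma$, $\gamma^*$ and $\Xi$ have no zeros in some strip $|\operatorname{Re}s|\le x_0$.

The values $T'(0)=-h$, $\Xi(0)=\Delta$ and $Q(0)=\alpha_1^2q$ are unchanged, and $\log R=\Delta s^2/\alpha_1^2+O(|s|^4)$. Lemma 3 in Case S and Steps 3–5 of Theorem 1 therefore apply to $b_k=T^kQR^{n-k}/(\gamma^*\Xi)$.

The remaining term is

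$$a_k=\ell_k+b_k=\frac{T^{k-1}}{\gamma^*}\Big(q_s(T-1)+(Q/\Xi-q_vs^2)T\Big),$$

which does not depend on $n$. By the maximum principle and the decay of $T$, we have $\rho_0:=\sup_{\operatorname{Re}s=x_0}|T|<1$. Lemma 2(1) gives $\|\mathsf P(a_k/M_n)\|\le C\rho_0^k$.

By Lemma 2(2), applied without rescaling, and dominated convergence, $\|\mathsf P(a_k/M_n)\|^2$ has a limit $\hat g_k$. The geometric bound makes the partial sums converge uniformly and again bounds the cross terms by $O(\nu^{-1/2})$. ∎
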